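\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\MMS}{\mathsf{MMS}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\EM}{\textsc{Exact Matching}}
\newcommand{\tw}{\widetilde{w}}

\title{Maximin Shares of Homogeneous Agents with Matching-Induced Utilities:\\ Two Thirds Deterministically, $1-\epsilon$ with Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\sloppy

\begin{abstract}
The vertices of an edge-weighted graph are to be divided among $n$ homogeneous agents, each of whom values a set of vertices by the heaviest matching it contains.
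Chen, Li, Li and Zhang showed how to guarantee $1/8$ of the maximin share (MMS) in polynomial time.
We raise the ratio to $2/3$ with a deterministic polynomial-time algorithm (of very large degree), and to $1-\epsilon$, for every fixed $\epsilon>0$, with a randomized one.
The ratio $2/3$ is a threshold: some constant ratio above it is achievable in deterministic polynomial time if and only if \EM{} is in $\mathsf{P}$, and then every constant ratio below $1$ is.
For a fixed number of agents we give a deterministic approximation scheme unconditionally.
All these allocations are also envy-free up to one item.
Finally, under the randomized Exponential Time Hypothesis, the exponent in the running time of the randomized scheme is optimal up to a factor $O(\log^2(1/\epsilon))$.
\end{abstract}

\section{Introduction}

When work is done in pairs, the worth of a team depends on how well its members can be paired up.
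A tutor who lets students teach each other, or a depot that needs two drivers on every coach, gains little from people who fit with nobody else in the group.
To study how such a pool should be shared, \citet{CLLZ22} introduced fair allocation with \emph{matching-induced utilities}.
The items are the vertices of an edge-weighted graph, and a bundle is worth the maximum weight of a matching in the subgraph it induces.
These utilities are not subadditive, since two worthless vertices may form a valuable edge.
The general results for submodular and subadditive agents \citep{BK20,GHSSY18} therefore do not apply.

A standard benchmark of fairness is the \emph{maximin share} (MMS) of \citet{Budish11}: the largest value that an agent can give to all $n$ bundles of a partition at once.
Chen et al.\ observed that no positive fraction of it can be guaranteed when the agents disagree on the edge weights.
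For homogeneous agents, who share one weight function, an MMS allocation exists by definition but is NP-hard to find.
Their main theorem on MMS is a polynomial-time $1/8$-approximation for this case.
They also obtained $2/3$ for two agents, and asked for better ratios and for inapproximability results.\footnote{The ratios quoted are those of the arXiv version. The abstract of the later conference version \citep{CDLLLZ} likewise announces constant-factor approximations.}
How large a fraction of the share can be computed efficiently?
We answer this question for randomized algorithms, and we show that the answer for deterministic ones is decided by a classical derandomization problem.

\subsection{A Summary of Results}

Throughout, the agents are homogeneous, the weights are nonnegative rationals written in binary, and the graph is arbitrary.
The number $n$ of agents is part of the input unless we say otherwise.

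Our main result is a deterministic polynomial-time algorithm that computes a $2/3$-MMS allocation (Theorem~\ref{thm:main}).
The ratio is exactly $2/3$, with no $\epsilon$ lost, but the degree of the polynomial is a very large constant.
We also show that a deterministic polynomial-time algorithm with any larger ratio would put \EM{} in $\mathsf{P}$, even if it only handles weights in $\{1,2,3\}$ (Theorem~\ref{thm:barrier}).
\EM{} asks for a perfect matching with a prescribed number of red edges, and whether it is in $\mathsf{P}$ has been open since 1982.

This obstacle concerns derandomization only.
We give a randomized algorithm that computes a $(1-\epsilon)$-MMS allocation of an instance $\cI$ in time $|\cI|^{O(\epsilon^{-1}\log(1/\epsilon))}$, and it uses its random bits solely to solve \EM{} (Theorem~\ref{thm:ptas}).
It follows that the supremum of the ratios achievable in deterministic polynomial time is $1$ if \EM{} is in $\mathsf{P}$, and $2/3$ otherwise (Corollary~\ref{cor:equiv}).
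Under the randomized Exponential Time Hypothesis (ETH), the exponent of the scheme cannot be reduced to $o(\epsilon^{-1}/\log(1/\epsilon))$ (Theorem~\ref{thm:noeptas}).
For fixed $n$, and in particular for two agents, we obtain a deterministic approximation scheme without any assumption (Theorem~\ref{thm:fixed}).
The allocations returned by all our algorithms are also envy-free up to one item (EF1).

\subsection{Related Works}

Our proofs draw on three bodies of work.

{\em Machine and Bin Covering.}
If the edges are pairwise disjoint, our problem is machine covering, which has deterministic approximation schemes running in time $f(\epsilon)\cdot|\cI|^{O(1)}$ \citep{Woeginger97,AAWY98}.
From this literature, which goes back to \citet{HS87}, we take the plan of guessing a target, rounding the large items and adding the small ones greedily.
Lemma~\ref{lem:group} adapts the linear grouping of \citet{FL81} in the form used for bin covering by \citet{CJK01}.
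The additional difficulty here is that the items are not given: we must also choose the matching.

{\em Matchings with Several Objectives.}
Approximation schemes for matchings under budget constraints are due to \citet{BBGS11}, \citet{CVZ11} and \citet{GRSZ14}; see \citet{BKV26} for recent work on bipartite graphs.
Lemma~\ref{lem:demand} is a variant of these results in which one lower bound is met without loss.
Its proof follows Grandoni et al.\ in merging a few matchings two at a time, and it cuts alternating paths into short pieces as in \citet{AFK02} and Chekuri et al.
Our randomized scheme encodes several objectives in one exact weight, an idea of \citet{PY00}.

{\em Exact Matching.}
The problem was posed by \citet{PY82}, and \citet{MVV87} solved it in randomized polynomial time.
Recent preprints announce a deterministic polynomial-time algorithm for bipartite graphs \citep{Du26} and a deterministic subexponential one for general graphs \citep{Goel26}.
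None of our theorems depends on them.
The closest precedent for our equivalence is the one between \EM{} and the exact solution of Top-$k$ Perfect Matching with polynomially bounded weights \citep{ElM22,EW22}, where edges are also replaced by short weighted paths.
In our problem the equivalence already appears at a constant approximation ratio.

\section{Preliminaries}

An instance $\cI=(G,n,w)$ consists of an undirected graph $G=(V,E)$, a number $n$ of agents, and nonnegative edge weights $w$, which we scale to be integers.
Its encoding length is $|\cI|$.
We write $[k]=\{1,\dots,k\}$ and $x^+=\max\{x,0\}$.
A function on edges or vertices is extended to sets by summation, and $V(M)$ is the set of endpoints of an edge set $M$.
The utility $u(X)$ of $X\subseteq V$ is the maximum weight of a matching in $G[X]$.
An allocation is a partition $(X_1,\dots,X_n)$ of $V$ into possibly empty bundles, and
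\[
\MMS=\max_{(X_1,\dots,X_n)}\ \min_{i\in[n]}u(X_i).
\]
We assume $n\le |V|/2$, since otherwise $\MMS=0$.

\begin{definition}[$\alpha$-MMS and EF1]
An allocation is \emph{$\alpha$-MMS} if $u(X_i)\ge\alpha\cdot\MMS$ for all $i$.
It is \emph{EF1} if, for all $i,j$ with $X_j\ne\emptyset$, some $v\in X_j$ satisfies $u(X_i)\ge u(X_j\setminus\{v\})$.
\end{definition}

\begin{definition}[Cover]
A \emph{$(k,t)$-cover} is a family of $k$ pairwise vertex-disjoint matchings, called its \emph{parts}, each of weight at least $t$.
\end{definition}

Thus $\MMS\ge t$ if and only if an $(n,t)$-cover exists.
An \emph{$\alpha$-procedure} takes an instance and an integer $T\ge1$, and either returns an $(n,\alpha T)$-cover or fails. It may fail only if $T>\MMS$.

\begin{lemma}\label{lem:search}
An allocation that is $\alpha$-MMS and EF1 can be computed with $O(\log(w(E)+2))$ calls to an $\alpha$-procedure and polynomial additional time.
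\end{lemma}
\begin{proof}
Maintain integers $T_0<T_1$ with $T_1>\MMS$, together with an $(n,\alpha T_0)$-cover $(M_1,\dots,M_n)$.
Start from $T_0=0$ and $T_1=w(E)+1$, and bisect until $T_1=T_0+1$.
As $\MMS$ is an integer, $T_0\ge\MMS$ at that point.

Delete vertices from each $V(M_i)$ until it is an inclusion-minimal set $X_i$ with $u(X_i)\ge\alpha T_0$.
Then $u(X_j\setminus\{v\})<\alpha T_0\le u(X_i)$ for all $i,j$ and $v\in X_j$, so these bundles satisfy EF1.
As in \citet{LMMS04}, hand out the remaining vertices one by one, always to an agent of least utility.
No utility decreases, and EF1 is preserved because nobody envied the receiving bundle before its newest vertex was added.
\end{proof}

The next lemma is the usual way of dividing a given set of items of few different sizes.

\begin{lemma}\label{lem:pack}
Let a matching be partitioned into $B$ and $Z$, where all edges of $Z$ have weight at most $\theta$, for some $\theta\ge0$.
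Let $\tw\le w$ be a nonnegative function on $B$ with at most $p$ distinct values, and let $k\le n$ and $t\ge 0$.
In time $(|B|+1)^{2p}$ times a polynomial, we can decide whether there are disjoint sets $B_1,\dots,B_k\subseteq B$ with
\begin{equation}\label{eq:pack}
\sum_{i\in[k]}\bigl(t+\theta-\tw(B_i)\bigr)^+\le w(Z),
\end{equation}
and, if so, compute a $(k,t)$-cover inside $B\cup Z$.
\end{lemma}
\begin{proof}
The deficit $d_i=(t+\theta-\tw(B_i))^+$ depends only on how many edges of each $\tw$-value $B_i$ contains.
There are at most $(|B|+1)^p$ such count vectors.
A dynamic program over $i$ and the count vector of $B_1\cup\dots\cup B_i$ therefore minimizes $\sum_i d_i$ in the stated time.

Suppose \eqref{eq:pack} holds, and list $Z$ in any order.
For $i=1,\dots,k$, move to $B_i$ the longest prefix of the remaining list that has weight at most $d_i$.
Before step $i$ the list weighs at least $d_i+\dots+d_k$, so the prefix weighs at least $d_i-\theta$.
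The $i$-th part then has weight at least $\tw(B_i)+d_i-\theta\ge t$.
\end{proof}

An instance of \EM{} is a graph with red and blue edges and an integer $r$.
The question is whether some perfect matching has exactly $r$ red edges.
Our reductions to and from this problem use the following fact.

\begin{observation}\label{ob:path}
Replace an edge $e$ of a graph by a path with an odd number of edges.
The perfect matchings of the two graphs are then in bijection: the first, third, fifth, \dots\ edges of the path are used if $e$ was used, and its other edges are used if $e$ was not.
A bipartite graph stays bipartite.
\end{observation}

\section{$2/3$-MMS Fair Allocations}

\subsection{The Barrier}

\begin{theorem}\label{thm:barrier}
Let $\alpha>2/3$.
If a deterministic polynomial-time algorithm computes $\alpha$-MMS allocations for homogeneous agents whenever all weights lie in $\{1,2,3\}$, then \EM{} is in $\mathsf{P}$.
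\end{theorem}
\begin{proof}
Take an instance $(G_0,r)$ of \EM{} with $R$ red edges.
We may assume that $G_0$ has $2h\ge2$ vertices and that $0\le r\le h$.
Build $G$ as follows.
\begin{itemize}
\item Give every blue edge weight $2$.
\item Replace every red edge by a path of five edges with weights $1,2,3,2,1$.
\item Add $h+2R$ isolated edges of weight $1$ and $5r$ isolated edges of weight $2$.
\end{itemize}
Let $n=h+2R+3r$.
We show that $\MMS\ge3$ if and only if $(G_0,r)$ is a yes-instance.

By Observation~\ref{ob:path}, the perfect matchings of $G$ correspond to those of $G_0$.
If the matching of $G_0$ has $r'$ red edges, the numbers of edges of weight $1$, $2$ and $3$ in the matching of $G$ are
\[
m_1=2r'+h+2R,\qquad m_2=(h-r')+2(R-r')+5r,\qquad m_3=r'.
\]
In particular $m_2-m_1=5(r-r')$.
If $r'=r$, pair the edges of weight $1$ with those of weight $2$ and leave the edges of weight $3$ on their own.
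This gives $m_1+m_3=n$ parts of weight $3$.

For the converse, assign prices to the vertices.
Each vertex of $G_0$ has price $3$, and the inner vertices of each path have prices $1,5,5,1$ in this order.
Each endpoint of an isolated edge that we added has price $2$ if the edge has weight $1$, and price $3$ if it has weight $2$.
The two endpoints of any edge of weight $1$, $2$ or $3$ then cost $4$, $6$ or $10$, respectively.
The whole vertex set costs
\[
6h+12R+4(h+2R)+30r=10n.
\]
A matching of weight at least $3$ contains edges with weights $(3)$, $(1,2)$, $(2,2)$ or $(1,1,1)$, and these cost $10$, $10$, $12$ and $12$.
Hence every part of an $(n,3)$-cover costs exactly $10$ and has weights $(3)$ or $(1,2)$.
Since all prices are positive, the union of the parts is a perfect matching.
It has $m_1=m_2$, so $r'=r$.

If $\MMS\ge3$, every utility in an $\alpha$-MMS allocation is an integer larger than $2$.
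If $\MMS<3$, no allocation has this property.
The algorithm therefore decides $(G_0,r)$.
\end{proof}

\subsection{A Deterministic Algorithm}

The ratio left open by Theorem~\ref{thm:barrier} can be attained.

\begin{theorem}\label{thm:main}
For any number of homogeneous agents, an allocation that is $2/3$-MMS and EF1 can be computed in deterministic polynomial time.
\end{theorem}

It is not enough to divide a maximum-weight matching, even after capping the weights at $\MMS$.
Consider three agents and five disjoint paths, each with weights $1,3,2$.
The outer edges can be split into three parts of weight $5$, so $\MMS=5$.
The five middle edges also form a maximum-weight matching, but every division of them leaves some agent with at most $3<\frac23\cdot5$.
So we must control how many edges of each size the matching has.
Rounding a linear program does this only approximately, and one missing edge may leave an agent with nothing.
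We will therefore distinguish two kinds of parts.
Those of the first kind are described by a single linear function, which we preserve exactly.
Those of the second kind carry enough surplus to pay for the rounding.

\paragraph{Simple and Compound Parts.}
Fix a target $T\ge1$ and let $\tau=T/3$.
Given that an $(n,3\tau)$-cover exists, we must find an $(n,2\tau)$-cover.
Call an edge $e$ \emph{large} if $w(e)\ge2\tau$, \emph{medium} if $\tau\le w(e)<2\tau$, and \emph{small} otherwise.
A large edge has \emph{score} $2$ and a medium edge has score $1$.
A part of weight at least $3\tau$ is \emph{simple} if it contains a large edge or two medium edges, and \emph{compound} otherwise.
Putting each large edge on its own and pairing up the medium edges gives the following.

\begin{observation}\label{ob:score}
For every integer $m\ge0$, a matching of large and medium edges with total score at least $2m$ contains an $(m,2\tau)$-cover.
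\end{observation}

Simple parts may have nothing to spare, but compound parts can be rearranged to serve extra agents.

\begin{lemma}\label{lem:surplus}
If $k\ge16q$ for an integer $q\ge 0$, the union of $k$ vertex-disjoint compound parts contains a $(k+4q,2\tau)$-cover.
\end{lemma}
\begin{proof}
A compound part has no large edge and at most one medium edge, so its small edges weigh more than $\tau$ in total.
Some set of them has weight in $[\tau/2,\tau)$.
Indeed, either a single small edge weighs at least $\tau/2$, or we can collect small edges until their weight first reaches $\tau/2$.
Removing this set leaves weight more than $2\tau$ in the part.
Do this in $16q$ parts, and join the removed sets four at a time.
\end{proof}

\paragraph{Matchings with Demands.}
A \emph{demand system} consists of a multigraph whose edges are partitioned into classes $F_0,F_1,\dots,F_\ell$, a rational value $g(e)\ge0$ for every edge, and rational demands $b_0,\dots,b_\ell\ge0$.
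Write $g_j(M)=g(M\cap F_j)$.
The system is \emph{feasible} if some matching $M$ has $g_j(M)\ge b_j$ for all $j$.

\begin{lemma}\label{lem:demand}
Fix $\ell\ge1$ and $\eta\in(0,1)$.
There is a deterministic polynomial-time algorithm that either fails or returns a matching $M$ with
\[
g_0(M)\ge b_0\qquad\text{and}\qquad g_j(M)\ge(1-\eta)\,b_j\quad\text{for all }j\in[\ell].
\]
It does not fail on feasible systems.
\end{lemma}
\begin{proof}
The output can be checked, so we only need to consider feasible systems.
Delete every class $j\ge1$ with $b_j=0$, and scale the others so that $b_j=1$.
Let $\delta=1/\lceil(\ell+1)(2\ell+1)/\eta\rceil$, and call an edge outside $F_0$ \emph{heavy} if its value exceeds $\delta^2$.
An inclusion-minimal matching that meets all demands has at most $1/\delta^2$ heavy edges in each class.
By trying all possibilities, we may assume that we know its set $H$ of heavy edges.
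Delete $V(H)$ and all remaining heavy edges.
The remaining system is feasible for the demands $b'_0=b_0$ and $b'_j=(1-g_j(H))^+\le1$ for $j\ge 1$.
It suffices to find a matching in it with $g_0\ge b_0$ and $g_j\ge b'_j-\eta$ for $j\ge1$, and then to add $H$.

\begin{claim}\label{cl:merge}
Given matchings $A,B$ without heavy edges and a rational $\lambda\in[0,1]$, let $z_j=\lambda g_j(A)+(1-\lambda)g_j(B)$.
We can compute in polynomial time a matching $C$ with $g_0(C)\ge z_0$ and $g_j(C)\ge(1-\delta)z_j-2\ell\delta$ for $j\ge1$.
\end{claim}
\begin{proof}
Regard a common edge of $A$ and $B$ as two parallel edges, so that $A\cup B$ consists of alternating paths and cycles.
Walk once along each component, keeping a counter, initially zero, for every pair $(S,j)$ with $S\in\{A,B\}$ and $j\ge1$.
On meeting an edge $e\in S\cap F_j$, add $g(e)$ to the counter of $(S,j)$.
If the counter now exceeds $\delta$, mark $e$ and reset that counter.
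Let $A'$ and $B'$ be the sets of unmarked edges of $A$ and $B$.

No edge of $F_0$ is marked.
Each marked edge has value at most $\delta^2$ and clears more than $\delta$ from its counter.
Hence $g_j(A')\ge(1-\delta)g_j(A)$ and $g_j(B')\ge(1-\delta)g_j(B)$.
A stretch of the walk without marked edges adds at most $\delta$ to each counter.
A component $K$ of $A'\cup B'$ consists of at most two such stretches, where two may be needed if it passes through the starting point of a cycle.
So $g_j(A'\cap K)\le2\delta$ and $g_j(B'\cap K)\le2\delta$ for $j\ge1$.

Introduce a variable $x_K\in[0,1]$ for every component $K$, and set
\[
\phi_j(x)=\sum_K\bigl(x_K\,g_j(A'\cap K)+(1-x_K)\,g_j(B'\cap K)\bigr).
\]
The vector $\bar x=(\lambda,\dots,\lambda)$ has $\phi_0(\bar x)=z_0$ and $\phi_j(\bar x)\ge(1-\delta)z_j$.
Maximize $\phi_0(x)$ subject to $\phi_j(x)=\phi_j(\bar x)$ for all $j\ge1$.
An optimal vertex of this linear program has at most $\ell$ fractional coordinates.
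Round each of them to $0$ or $1$ in a direction that does not decrease $\phi_0$.
Every other $\phi_j$ drops by at most $2\ell\delta$ in total.
Let $C$ contain $A'\cap K$ when $x_K=1$, and $B'\cap K$ when $x_K=0$.
\end{proof}

Using the ellipsoid method, we can find in polynomial time a point of the matching polytope that meets the demands $b'_0,\dots,b'_\ell$, and write it as a convex combination of matchings \citep{GLS88}.
By Carath\'eodory's theorem, applied to the vectors $(g_0,\dots,g_\ell)$ and carried out by Gaussian elimination, we can reduce the combination to at most $\ell+2$ matchings without changing the average of any $g_j$.

While two matchings $A,B$ with coefficients $\lambda_A,\lambda_B>0$ remain, apply Claim~\ref{cl:merge} with $\lambda=\lambda_A/(\lambda_A+\lambda_B)$, and replace them by $C$ with coefficient $\lambda_A+\lambda_B$.
Such a step does not decrease the average of $g_0$.
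For $j\ge 1$ it changes the average of $g_j$ from $z$ to at least $(1-\delta)z-2\ell\delta$.
After at most $\ell+1$ steps one matching $M$ remains.
It has $g_0(M)\ge b_0$ and
\[
g_j(M)\ge(1-\delta)^{\ell+1}b'_j-2\ell(\ell+1)\delta\ge b'_j-(\ell+1)(2\ell+1)\delta\ge b'_j-\eta.\qedhere
\]
\end{proof}

\paragraph{Grouping by Rank.}
The parts produced by Lemma~\ref{lem:surplus} may weigh barely $2\tau$, so we cannot afford to round their weights down.
We group their edges by rank instead.
This costs some parts, but no weight in the parts that are kept.
For the rest of this section let
\[
p=2+32\cdot36=1154.
\]

\begin{lemma}\label{lem:group}
Let $q\ge1$ and $1\le k\le\min\{n,32q\}$, and consider a $(k+4q,t)$-cover with at least $pq$ edges in total.
Sort its edges by non-increasing weight.
Let $Q_1,\dots,Q_p$ be the first $p$ blocks of $q$ consecutive edges, let $\theta_j$ be the least weight in $Q_j$, and let $Z^*$ be the set of remaining edges.
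Suppose that a matching is partitioned into $Y_1,\dots,Y_p,Z$ such that
\begin{itemize}
\item for each $j$, $|Y_j|\ge(1-1/p)q$ and all edges of $Y_j$ have weight at least $\theta_j$;
\item $w(Z)\ge\frac{35}{36}w(Z^*)$ and all edges of $Z$ have weight at most $\theta_p$.
\end{itemize}
Put $B=Y_1\cup\dots\cup Y_p$, $\tw=\theta_j$ on $Y_j$, and $\theta=\theta_p$.
Then there are disjoint sets $B_1,\dots,B_k\subseteq B$ satisfying \eqref{eq:pack}.
\end{lemma}
\begin{proof}
List $Q=Q_3\cup\dots\cup Q_p$ in the sorted order, and list $B$ in the order $Y_1,\dots,Y_p$.
For every $j\in[p]$,
\[
|Y_1\cup\dots\cup Y_j|\ge jq-jq/p\ge(j-1)q.
\]
In particular $|B|\ge|Q|$, so we can define an injection $\pi$ that sends the $s$-th edge of $Q$ to the $s$-th edge of $B$.
An edge $e\in Q_{j+1}$ with $j\ge2$ has position at most $(j-1)q$ in $Q$.
Hence $\pi(e)\in Y_1\cup\dots\cup Y_j$ and $\tw(\pi(e))\ge\theta_j\ge w(e)$.

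Discard three families of parts from the cover, which may overlap:
\begin{enumerate}
\item[(a)] the at most $2q$ parts that meet $Q_1\cup Q_2$;
\item[(b)] the $q$ parts with the most weight in $Z^*$;
\item[(c)] the $q$ parts with the most edges in $Q$.
\end{enumerate}
At least $k$ parts survive, and we keep $k$ of them, say $P_1,\dots,P_k$.
Since $k+4q\le36q$, family (b) holds at least $1/36$ of the weight of $Z^*$.
For the same reason, family (c) holds at least $|Q|/36=32q\ge k$ edges of $Q$.
Choose distinct such edges $e_1,\dots,e_k$, and let
\[
B_i=\pi\bigl((P_i\cap Q)\cup\{e_i\}\bigr).
\]
These sets are disjoint, and $\tw(B_i)\ge w(P_i\cap Q)+\theta_p$.
As $P_i\subseteq Q\cup Z^*$ and $w(P_i)\ge t$, we get
\[
\sum_{i\in[k]}\bigl(t+\theta_p-\tw(B_i)\bigr)^+\le\sum_{i\in[k]}w(P_i\cap Z^*)\le\frac{35}{36}\,w(Z^*)\le w(Z).\qedhere
\]
\end{proof}

Algorithm~\ref{alg:main} puts these pieces together.
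It guesses the number $k$ of compound parts and uses the class $F_0$ to serve the other $n-k$ agents.
For $k\le15$, it guesses the heavier edges of the compound parts.
For $k\ge16$, it guesses the thresholds of Lemma~\ref{lem:group}.
In the latter case an edge may qualify for several classes, and it gets a parallel copy in each of them.
A matching uses at most one copy of any edge, so it is also a matching of $G$.
An iteration in which a subroutine fails is abandoned.

\begin{algorithm}[htb]
\caption{A $2/3$-Procedure for $n$ Homogeneous Agents}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Instance $\cI=(G,n,w)$ and an integer $T\ge1$.
\ENSURE An $(n,2T/3)$-cover, or failure.
\STATE Let $\tau=T/3$. Add $pn$ isolated dummy edges of weight $0$ to $G$; omit them from any output.
\FOR{$0\le k\le\min\{15,n\}$ and all vertex-disjoint matchings $B_1,\dots,B_k$ with at most $6$ edges each}
\STATE Let $B=B_1\cup\dots\cup B_k$, and form the following demand system on $G-V(B)$.
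\STATE $F_0$: the large and medium edges, valued by score, with $b_0=2(n-k)$.
\STATE $F_1$: the edges lighter than $\tau/2$, valued by weight, with $b_1=\sum_i(3\tau-w(B_i))^+$.
\STATE Compute $M$ by Lemma~\ref{lem:demand} with $\eta=1/6$.
\STATE Compute a $(k,2\tau)$-cover by Lemma~\ref{lem:pack} from $B$ and $Z=M\cap F_1$, with $\tw=w$ and $\theta=\tau/2$.
\STATE Add $n-k$ parts from $M\cap F_0$ by Observation~\ref{ob:score}, and return the cover.
\ENDFOR
\STATE Let $D$ consist of $0$ and all numbers $(1+1/p)^i\le w(E)$ with $i=0,1,2,\dots$
\FOR{$16\le k\le n$, all edge weights $\theta_1\ge\dots\ge\theta_p$, and all $b\in D$}
\STATE Let $q=\lfloor k/16\rfloor$, and form the following demand system from copies of the edges of $G$.
\STATE $F_0$: the large and medium edges, valued by score, with $b_0=2(n-k)$.
\STATE $F_j$ for $j\in[p]$: the edges of weight at least $\theta_j$, each of value $1$, with $b_j=q$.
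\STATE $F_{p+1}$: the edges of weight at most $\theta_p$, valued by weight, with $b_{p+1}=b$.
\STATE Compute $M$ by Lemma~\ref{lem:demand} with $\eta=1/p$. Let $Y_j=M\cap F_j$ for $j\in[p]$, and $Z=M\cap F_{p+1}$.
\STATE Compute a $(k,2\tau)$-cover by Lemma~\ref{lem:pack} from $B=\bigcup_jY_j$ and $Z$, with $\tw=\theta_j$ on $Y_j$ and $\theta=\theta_p$.
\STATE Add $n-k$ parts from $M\cap F_0$ by Observation~\ref{ob:score}, and return the cover.
\ENDFOR
\STATE Fail.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:search}, it suffices to show that Algorithm~\ref{alg:main} is a polynomial-time $2/3$-procedure.
Since $p$ is a constant and $|D|=O(\log(w(E)+2))$, both loops have polynomially many iterations.
Lemma~\ref{lem:demand} is called with constant $\ell$ and $\eta$, and Lemma~\ref{lem:pack} with at most $p$ distinct values.
So the running time is polynomial.
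Whatever the algorithm returns is an $(n,2\tau)$-cover by construction.

Now suppose $T\le\MMS$.
Fix an $(n,3\tau)$-cover of the original graph, and let $O_1,\dots,O_k$ be its compound parts.
Let $A$ be the set of large and medium edges in the $n-k$ simple parts.
Its score is at least $2(n-k)$.
We exhibit an iteration that succeeds.

\emph{Case 1: $k\le15$.}
Let $B_i$ consist of the edges of $O_i$ of weight at least $\tau/2$, or of any six of them if there are more than six.
In the latter case $w(B_i)\ge3\tau$.
So in both cases the edges of $O_i$ lighter than $\tau/2$ weigh at least $(3\tau-w(B_i))^+$ in total.
Together with $A$, these edges show that the demand system of this iteration is feasible.
The resulting set $Z$ satisfies
\[
w(Z)\ge\frac56\sum_{i\in[k]}\bigl(3\tau-w(B_i)\bigr)^+\ge\sum_{i\in[k]}\Bigl(2\tau+\frac{\tau}{2}-w(B_i)\Bigr)^+.
\]
This is \eqref{eq:pack}, so the iteration succeeds.

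\emph{Case 2: $k\ge16$.}
Here $q=\lfloor k/16\rfloor\ge1$ and $16q\le k<16(q+1)\le32q$.
By Lemma~\ref{lem:surplus}, $O_1\cup\dots\cup O_k$ contains a $(k+4q,2\tau)$-cover.
Put all dummy edges into one of its parts, so that it has at least $pq$ edges.
Define $Q_j$, $\theta_j$ and $Z^*$ from this cover as in Lemma~\ref{lem:group}, and let $b$ be the largest element of $D$ with $b\le w(Z^*)$.
Since $w(Z^*)$ is an integer between $0$ and $w(E)$, we have $b\ge w(Z^*)/(1+1/p)$.

The demand system for these choices is feasible: take the copies of $A$ in $F_0$, of $Q_j$ in $F_j$, and of $Z^*$ in $F_{p+1}$.
Hence Lemma~\ref{lem:demand} returns a matching with $|Y_j|\ge(1-1/p)q$ for all $j$ and
\[
w(Z)\ge\frac{1-1/p}{1+1/p}\,w(Z^*)\ge\frac{35}{36}\,w(Z^*).
\]
By Lemma~\ref{lem:group}, condition \eqref{eq:pack} can be met, so the iteration succeeds.
\end{proof}

\paragraph{Remark.}
Algorithm~\ref{alg:main} is far too slow for practical use.
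A $1/2$-procedure, on the other hand, needs only one matching computation, by the weight-capping idea of \citet{CLLZ22}.
Replace $w(e)$ by $\min\{w(e),T\}$.
If $T\le\MMS$, a maximum matching for the new weights weighs at least $nT$.
From it we can remove, $n$ times in a row, a part whose new weight lies in $[T/2,T]$: either one edge of weight at least $T/2$, or a minimal set of lighter edges that reaches $T/2$.

\section{$(1-\epsilon)$-MMS Fair Allocations}

We now turn to ratios above $2/3$.
Throughout this section $0<\epsilon\le1/2$.

\subsection{Arbitrary Number of Agents}

We first show that, in contrast to machine covering, the degree of the running time has to grow with $1/\epsilon$ under standard assumptions.
In \textsc{Unary Bin Packing}, positive integers $s_1,\dots,s_m$, given in unary, are to be packed into $k$ bins of capacity $C$.
\citet{JKMS13} proved that this problem is $\mathsf{W}[1]$-hard with parameter $k$.
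They also proved that, under ETH, it cannot be solved in time $f(k)\cdot N^{o(k/\log k)}$ on inputs of length $N$, for any computable $f$.

\begin{theorem}\label{thm:noeptas}
Let $f$ be computable.
Even for homogeneous agents and planar bipartite graphs, no deterministic algorithm computes $(1-\epsilon)$-MMS allocations in time $f(\epsilon)\cdot|\cI|^{O(1)}$ unless $\mathsf{FPT}=\mathsf{W}[1]$, or in time $f(\epsilon)\cdot|\cI|^{o(\epsilon^{-1}/\log(1/\epsilon))}$ unless ETH fails.
The same holds for bounded-error randomized algorithms under the randomized versions of the two hypotheses.
\end{theorem}
\begin{proof}
Take an instance of \textsc{Unary Bin Packing}.
Apart from trivial cases, $k\le m$ and $C\le\sum_is_i\le kC$.
After adding polynomially many items of size $1$ we have $\sum_is_i=kC$, so a packing must fill every bin exactly.

Let $d_j=2j-1$ for $j\in[k]$.
Every edge will have weight $4k$ plus an \emph{offset}.
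\begin{itemize}
\item For each item $i$, join two new vertices by $k$ internally disjoint paths of $6s_i-1$ edges each. On the $j$-th path, $2s_i$ of the edges in odd positions have offset $d_j$, and the other $s_i$ have offset $-2d_j$. The edges in even positions have offset $0$.
\item For each bin $j$, add $2C$ isolated edges of offset $-d_j$ and $C$ isolated edges of offset $2d_j$.
\item The number of vertices is now even. If it is not divisible by $4$, add an isolated edge of offset $0$.
\end{itemize}
The graph is planar and bipartite, and all weights lie in $[2,8k-2]$.
Let $n=|V|/4$.

For each item, a perfect matching uses the odd positions of exactly one path and the even positions of all the others.
Perfect matchings thus correspond to assignments of items to bins, and each has total offset $0$.
If bin $j$ receives load $C_j$, the matching has $2C_j$, $2C$, $C_j$ and $C$ edges of offset $d_j$, $-d_j$, $-2d_j$ and $2d_j$, respectively.
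Here we use that the $d_j$ are odd, so that these $4k$ offsets are distinct.

If $C_j=C$ for all $j$, we can pair each edge of nonzero offset with one of the opposite offset.
An even number of edges of offset $0$ remain, and pairing them completes an $(n,8k)$-cover.
Conversely, every part of an $(n,8k)$-cover has at least two edges.
Since $|V|=4n$, every part has exactly two, and their union is a perfect matching.
Each part has nonnegative offset and the total is $0$, so the two offsets in each part are opposite.
This forces $C_j=C$ for all $j$.

So a packing exists if and only if $\MMS\ge8k$.
For $\epsilon=1/(9k)$ we have $(1-\epsilon)\cdot8k>8k-1$, and a $(1-\epsilon)$-MMS allocation decides this question.
The reduction is deterministic and polynomial, so all the statements follow from the results of \citet{JKMS13}.
\end{proof}

The following scheme comes within a factor $O(\log^2(1/\epsilon))$ of this bound on the exponent.

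\begin{theorem}\label{thm:ptas}
For any number of homogeneous agents, an allocation that is $(1-\epsilon)$-MMS and EF1 can be computed deterministically in time $|\cI|^{O(\epsilon^{-1}\log(1/\epsilon))}$ with an oracle for \EM{}.
If $G$ is bipartite, so are all queried graphs.
Without the oracle, a randomized algorithm finds such an allocation within a time bound of the same form, with probability at least $1-2^{-|\cI|}$.
\end{theorem}

The idea is to give every matching a polynomially bounded code that records all that Lemma~\ref{lem:pack} needs to know about it.
Fix a target $T\ge1$, and let
\[
\delta=1/\lceil3/\epsilon\rceil,\qquad \nu=|V|,\qquad L=\lfloor\log_{1+\delta}(1/\delta)\rfloor+1=O(\epsilon^{-1}\log(1/\epsilon)).
\]
Call an edge \emph{coarse} if $w(e)\ge\delta T$, and \emph{fine} otherwise.
The \emph{level} of a coarse edge $e$ is the largest integer $j$ with $\delta T(1+\delta)^j\le\min\{w(e),T\}$, so $0\le j<L$.
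For such an edge set $\tw(e)=\delta T(1+\delta)^j$ and $c(e)=\nu^j$.
For a fine edge set $s(e)=\lfloor\nu w(e)/(\delta T)\rfloor<\nu$ and $c(e)=\nu^Ls(e)$.
The \emph{code} of a matching $M$ is the integer $c(M)<\nu^{L+2}$.

\begin{lemma}\label{lem:code}
Let a matching $M$ have the same code as the union of an $(n,T)$-cover.
Let $B$ and $Z$ be its sets of coarse and fine edges.
Then \eqref{eq:pack} can be met with $k=n$, $t=(1-3\delta)T$ and $\theta=\delta T$.
\end{lemma}
\begin{proof}
Let $B^*_i$ and $Z^*_i$ be the sets of coarse and fine edges in the $i$-th part of the cover.
The capped weights $\min\{w(e),T\}$ of this part sum to at least $T$.
Replacing the capped weight by $\tw(e)$ loses at most a $\delta$ fraction on each coarse edge.
Replacing it by $(\delta T/\nu)s(e)$ loses less than $\delta T/\nu$ on each of the fewer than $\nu$ fine edges.
Hence
\[
\tw(B^*_i)+\frac{\delta T}{\nu}\,s(Z^*_i)\ge(1-2\delta)T.
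\]
A matching has fewer than $\nu$ edges, so its code, written in base $\nu$, determines its number of edges of each level and the total $s$-value of its fine edges.
We can therefore split $B$ into sets $B_i$ with $\tw(B_i)=\tw(B^*_i)$, and then
\[
\sum_{i\in[n]}\bigl((1-2\delta)T-\tw(B_i)\bigr)^+\le\frac{\delta T}{\nu}\sum_{i\in[n]}s(Z^*_i)=\frac{\delta T}{\nu}\,s(Z)\le w(Z).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ptas}]
Take two copies of $G$ and join every vertex to its twin.
A perfect matching of this graph restricts to a matching of the first copy.
Every matching of the first copy arises in this way: repeat it in the second copy and match the uncovered vertices to their twins.
Replace each edge $e$ of the first copy by a path of $2c(e)+1$ edges.
Color $c(e)$ of the $c(e)+1$ edges in odd positions red, and color all other edges of the graph blue.
By Observation~\ref{ob:path}, the new graph has a perfect matching with exactly $r$ red edges if and only if $G$ has a matching of code $r$.
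It has size $\nu^{O(L)}$, and it is bipartite if $G$ is.

For each integer $0\le r<\nu^{L+2}$, ask the oracle whether such a perfect matching exists.
If so, find one by deleting edges as long as the answer stays positive.
Apply Lemma~\ref{lem:pack} to the corresponding matching of $G$, with the parameters of Lemma~\ref{lem:code}.
If $T\le\MMS$, then by Lemma~\ref{lem:code} some $r$ yields an $(n,(1-3\delta)T)$-cover.
Since $3\delta\le\epsilon$, this is a $(1-\epsilon)$-procedure with running time $|\cI|^{O(L)}$, and Lemma~\ref{lem:search} gives the allocation.

Finally, \EM{} has a polynomial-time randomized algorithm with one-sided error at most $1/2$ \citep{MVV87}.
Repeating it polynomially often for each query makes all answers correct with probability at least $1-2^{-|\cI|}$.
\end{proof}

\begin{corollary}\label{cor:equiv}
For homogeneous agents whose number is part of the input, the following are equivalent.
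\begin{enumerate}
\item[(i)] \EM{} is in $\mathsf{P}$.
\item[(ii)] For every fixed $\epsilon>0$, a $(1-\epsilon)$-MMS allocation can be computed in deterministic polynomial time.
\item[(iii)] For some constant $\alpha>2/3$, an $\alpha$-MMS allocation can be computed in deterministic polynomial time.
\end{enumerate}
If they fail, the best constant ratio achievable in deterministic polynomial time is exactly $2/3$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:ptas} shows that (i) implies (ii), which clearly implies (iii).
Theorem~\ref{thm:barrier} shows that (iii) implies (i).
The last statement follows from Theorem~\ref{thm:main}.
\end{proof}

\paragraph{Remark.}
Since our queries preserve bipartiteness, the algorithm announced by \citet{Du26} would make the scheme deterministic on bipartite graphs.

\subsection{Fixed Number of Agents}

The reduction in Theorem~\ref{thm:barrier} uses many agents.
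With few agents, the coarse edges can be enumerated and no oracle is needed.

\begin{theorem}\label{thm:fixed}
For $n$ homogeneous agents, an allocation that is $(1-\epsilon)$-MMS and EF1 can be computed deterministically in time $|\cI|^{O(n/\epsilon)}$.
\end{theorem}
\begin{proof}
Let $\delta=1/\lceil1/\epsilon\rceil$ and fix $T\ge1$.
Enumerate all matchings $B$ with at most $n/\delta$ edges.
For each, let $Z$ be a maximum-weight matching among the edges of $G-V(B)$ that are lighter than $\delta T$.
Apply Lemma~\ref{lem:pack} with $\tw=w$, $k=n$, $t=(1-\delta)T$ and $\theta=\delta T$.
This takes time $|\cI|^{O(n/\epsilon)}$.

If $T\le\MMS$, take an $(n,T)$-cover with inclusion-minimal parts, and let $B_i$ be the set of edges of weight at least $\delta T$ in its $i$-th part.
By minimality, $|B_i|\le1/\delta$.
When $B=\bigcup_iB_i$, the other edges of the cover form a candidate for $Z$, so $w(Z)\ge\sum_i(T-w(B_i))^+$.
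This is \eqref{eq:pack}.
We thus have a $(1-\epsilon)$-procedure, and Lemma~\ref{lem:search} completes the proof.
\end{proof}

\section{Conclusion and Future Directions}

For homogeneous agents with matching-induced utilities, every constant fraction of the maximin share below $1$ can be reached in randomized polynomial time.
Deterministic algorithms reach $2/3$, and they can go further exactly if \EM{} is in $\mathsf{P}$.

Two questions about running time remain.
The more pressing one is whether $2/3$ can be attained by a deterministic algorithm of small degree.
The other is to close the polylogarithmic gap between the exponents in Theorems~\ref{thm:noeptas} and~\ref{thm:ptas}.
We have also left social welfare aside.
In particular, our results do not address the conjecture of \citet{CLLZ22} that homogeneous agents always admit an EF1 allocation of maximum welfare.

\end{document}
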